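# Topology Inference for Nonlinear Network Systems: The Minimax Cost of Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the directed topology of a nonlinear network system (NS) from one trajectory observed in Gaussian noise. The update maps are unknown and need not be smooth or additive. Estimating these maps takes exponentially many observations, even when they are monotone and Lipschitz. We show that the topology is far cheaper. For $n$ nodes of bounded in-degree and edges of strength $\epsilon$, a trajectory of length
$$\epsilon^{-2(1+\sigma_\upsilon^2/\sigma_\theta^2)}\log n$$
suffices, up to powers of $\log(1/\epsilon)$. Here $\sigma_\theta^2$ and $\sigma_\upsilon^2$ are the process and observation noise variances. Conditions on the energy and recurrence of the realized trajectory replace stationarity and mixing. A lower bound shows that the exponent is optimal at every noise ratio, and that the factor $\log n$ is necessary. For bounded continuous pairwise couplings, a sequence of convex programs attains the same exponent.

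## I. Introduction

Topology inference asks which nodes of an NS directly influence which others. Often the only evidence is one noisy record of the node states. Li, He, Chen and Guan [1] studied this problem for linear dynamics. They showed that observation noise biases least squares, and they removed the bias by subtracting the noise covariance from the sample covariance. For unknown nonlinear couplings they proposed local linear fits followed by a vote. That procedure was supported by simulations only, and they listed nonlinear inference as a direction for further research.

***Motivations:*** The nonlinear problem faces two obstacles. First, observation noise creates false edges [2], [3]. A non-neighbor that is correlated with a true neighbor helps to denoise it, and therefore improves prediction. Second, the natural remedy of first estimating the couplings is far too expensive. Nonparametric regression with Gaussian errors in the regressors converges only logarithmically [4]. It is thus unclear whether a polynomial number of observations can reveal a nonlinear topology.

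The way forward is that the process noise smooths the distribution of the states, however rough the couplings are. An edge can be tested by pairing the couplings with this smooth distribution. The pairing suppresses the frequencies that the observation noise has made inaccessible.

***Contributions:*** Let $r=\sigma_\upsilon^2/\sigma_\theta^2$.

- We construct an estimator for NSs with unknown measurable update maps. With high probability it reports no false edge, and it finds every edge of strength $\epsilon$ from $\epsilon^{-2(1+r)-o(1)}\log n$ observations (Theorem 1). Under the assumption $\sigma_\upsilon\le\sigma_\theta$ of [1], the exponent is at most four.
- We prove that no estimator has a smaller exponent over this class (Theorem 2). Stable linear NSs with observation noise have exponent two, as do nonlinear NSs without it. Combining the two difficulties adds exactly $2r$ in the worst case.
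- For the bounded pairwise couplings of [1], we give an algorithm that avoids any search over node subsets. It needs no monotonicity, and it requires only that neighboring nodes stay close (Theorem 3).

***Organizations:*** Section II discusses earlier work and Section III formulates the problem. Section IV constructs the estimator, and Section V gives the upper and lower bounds. Section VI treats pairwise couplings, and Section VII concludes. All proofs are in the Appendix.

## II. Related Work

*Linear NSs with observation noise.* Besides [1], finite-sample results are available for bias compensation and instrumental variables [5]. Sparse stable autoregressions can be estimated at the rate $\sqrt{\log n/T}$ under suitable conditions [6], [7]. These methods correct second moments, which do not determine a nonlinear topology.

*Nonlinear NSs and short trajectories.* Basis-expansion methods such as [8] regress on the recorded states and do not deconvolve their errors. Peng et al. [9] give error bounds for noisy nonlinear networks. They use an interaction dictionary, full-state calibration data, and excitation and contraction assumptions. Observation times logarithmic in $n$ are known for Gaussian Glauber dynamics without mixing [10] and for weakly coupled Hawkes networks [11]. Both of these models are parametric and exactly observed.

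*Differences with errors-in-variables regression.* Our basic functional is the density-weighted average derivative of Powell, Stock and Stoker [12]. The closest earlier results are its deconvolution estimators [13], [14] and the significance test of Dong and Taylor [15]. They are asymptotic results for independent samples in fixed dimension, and [14], [15] obtain root-$T$ rates under regularity conditions. Here the data are dependent, the relevant regressors are unknown, and the regression function has no smoothness. Theorem 2 shows that a root-$T$ guarantee is impossible in this setting. Polynomial rates for deconvolving a very smooth *density* are classical [16], but they do not carry over to the regression function. To our knowledge, neither a polynomial sample bound nor the minimax exponent was known for the present problem.

## III. Preliminaries and Problem Formulation

### A. Graph Basics and Notations

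The node set is $\mathcal V=\{1,\dots,n\}$, and $(i,j)\in\mathcal E$ means that $j\ne i$ directly influences $i$. The in-neighbor set $\mathcal N_i$ has at most $d$ elements, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$.

Superscripts index nodes, and $\mathrm i$ is the imaginary unit. The density of $N(0,vI)$ on a Euclidean space is $\phi_v$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{v:\mathbb E e^{|X|^2/v^2}\le2\}$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and $r$.

### B. System Model

We observe $y_1,\dots,y_{T+1}$ from
$$x_{t+1}=F(x_t)+\theta_t,\qquad y_t=x_t+\upsilon_t,\qquad F_i(x)=\iota x^i+f_i(x),\tag{1}$$
where $x_0$ is deterministic and unknown. The known index $\iota\in\{0,1\}$ distinguishes *anchored* NSs ($\iota=0$) from *consensus* NSs ($\iota=1$). They play the roles of the asymptotically and marginally stable systems of [1].

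For $A\subseteq\mathcal V$, define
$$V_A=\{\omega\in\mathbb R^n:\ \operatorname{supp}\omega\subseteq A,\ \ \iota\,\mathbf 1\cdot\omega=0\},$$
and let $\Pi_A$ be the orthogonal projection onto $V_A$. Thus $\Pi_Ax$ records the states in $A$ if $\iota=0$, and their differences if $\iota=1$.

**Assumption 1.** The noises $\theta_t\sim N(0,\sigma_\theta^2I)$ and $\upsilon_t\sim N(0,\sigma_\upsilon^2I)$ are all independent, with known variances. We rescale so that $\sigma_\theta^2=1$ and $\sigma_\upsilon^2=r$.

**Assumption 2.** Each $f_i$ is a Borel function of $\Pi_{\bar{\mathcal N}_i}x$. For $j\in\mathcal N_i$, the distributional derivative $\partial_jf_i$ is nonzero. For $\theta\sim N(0,I)$, the number $b_i(m)=\|f_i(m+\theta)\|_{\psi_2}$ is finite for every $m$.

The last condition holds for every map of at most linear growth. Write $m_t=F(x_{t-1})$ for $1\le t\le T$. For $L,R\ge1$, define the energy and recurrence events
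$$\mathcal B=\Big\{\tfrac1T\textstyle\sum_t b_i(m_t)^2\le L^2\ \text{ for all }i\Big\},$$
$$\mathcal R=\Big\{\#\{t:\|\Pi_Am_t\|\le R\}\ge T/2\ \text{ for all }|A|\le2d+1\Big\}.$$
A statement holds *with confidence $1-\delta$ on an event* if the probability that the event occurs and the statement fails is at most $\delta$.

**Remark 1.** Suppose that $\iota=0$ and $|F_i(x)|\le b+\sum_jc_{ij}|x^j|$, where $c_{ij}\ge0$ and $\sum_jc_{ij}\le\rho<1$. With probability at least $1-ne^{-T/2}$, every process noise sequence has root mean square at most $2$. The triangle inequality for root mean squares then gives $\mathcal B\cap\mathcal R$ with
$$L=R=C\big(1+b+\|x_0\|_\infty/\sqrt T\big)/(1-\rho).$$
This includes bounded couplings of arbitrary gain, which can be multistable. If $\iota=1$ and $F$ is a bounded perturbation of a row-stochastic matrix $W$, the same bound holds with $\max_{k,l}\sum_{s\ge0}\|(e_k-e_l)^{\mathsf T}W^s\|_1$ in place of $1/(1-\rho)$.

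### C. Edge Strength and Problem of Interest

Let $\bar f_i=f_i*\phi_{1/2}$. The edge $(i,j)$ has *strength $\epsilon$* if, for one choice of sign,
$$\pm\partial_j\bar f_i\ge0\ \text{ everywhere},\qquad \pm\partial_j\bar f_i(m)\ge\epsilon\ \text{ whenever }\|\Pi_{\bar{\mathcal N}_i}m\|\le R.\tag{2}$$
Such an edge is consistently activating or consistently inhibiting. In a linear NS, its strength is $|w_{ij}|$.

For edges without a sign we use a second notion. The edge $(i,j)$ has *shape $H$ and weight $a$* if $f_i=f_i^0+aH$, where both terms are functions of $\Pi_{\bar{\mathcal N}_i}x$, the term $f_i^0$ does not involve $x^j$, $|H|\le1$, and $\partial_jH\ne0$. When $f_i$ is bounded, every edge into $i$ has such a representation.

Let $T^*(n,\epsilon)$ be the least $T_0$ with the following property. For every $T\ge T_0$, some estimator returns $\mathcal E$ with confidence $3/4$ on $\mathcal B\cap\mathcal R$, for every $x_0$ and every NS whose edges all have strength $\epsilon$. Our goal is to determine $T^*$.

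## IV. The Proposed Topology Inference Method

### A. Noise-corrected Fourier Statistics

Fix a node $i$. In place of a stationary distribution, we use the Gaussian mixture centered on the realized points $m_t$. Define
$$P(\omega)=\frac1T\sum_{t=1}^T\mathbb E_\theta\, e^{\mathrm i\omega\cdot(m_t+\theta)},\qquad Q(\omega)=\frac1T\sum_{t=1}^T\mathbb E_\theta\big[f_i(m_t+\theta)e^{\mathrm i\omega\cdot(m_t+\theta)}\big].$$
Let $\widehat P(\omega)$ be the projection of $e^{r\|\omega\|^2/2}\,T^{-1}\sum_te^{\mathrm i\omega\cdot y_t}$ onto the closed unit disc, and let
$$\widehat Q(\omega)=\frac{e^{r\|\omega\|^2/2}}T\sum_{t=1}^T\big(y^i_{t+1}-\iota y^i_t+\mathrm i\,\iota r\omega^i\big)e^{\mathrm i\omega\cdot y_t}.\tag{3}$$

The function $Q$ may decay arbitrarily slowly. In contrast, $|P(\omega)|\le e^{-\|\omega\|^2/2}$ on every trajectory. We therefore use $Q$ only in products with $P$. For $k=\dim V_A$, shifts $\xi,\xi'\in\mathbb R^n$ and a weight $w$, put
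$$B_A^w(\xi,\xi')=(2\pi)^{-k}\int_{V_A}w(\omega)\,Q(\xi+\omega)P(\xi'-\omega)\,d\omega.\tag{4}$$
If $k=0$, the integral means evaluation at zero. Fix $K\ge0$, assume $T_e=T/\log(2n/\delta)\ge1$, and set
$$\Omega=K+\sqrt{\frac{\log T_e}{1+r}},\qquad \eta_K=L(1+\Omega)^{2d+3}e^{2rK\Omega}\,T_e^{-\frac1{2(1+r)}}.\tag{5}$$
The estimate $\widehat B_A^w$ is (4) with $\widehat Q,\widehat P$ in place of $Q,P$, integrated over $\|\omega\|\le\Omega$.

**Lemma 1 (Accuracy in a single trajectory).** Let $|A|\le2d+1$, $\|\xi\|,\|\xi'\|\le K$ and $|w(\omega)|\le2(1+\|\omega\|)$. There is a random variable $Z$ with $\|Z\|_{\psi_2}\le1$ such that, on $\mathcal B$,
$$|\widehat B_A^w(\xi,\xi')-B_A^w(\xi,\xi')|\le C\eta_K\Big(1+\frac{Z}{\sqrt{\log(2n/\delta)}}\Big).$$
The variable $Z$ depends on $\xi,\xi'$ only modulo $V_A$. The same holds with $Q,\widehat Q$ replaced by $P,\widehat P$.

*Proof.* See Appendix A.

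### B. The Edge Test

For $j\in A\setminus\{i\}$ and $\nu\in V_A$, let $D_{A,j}(\nu)=B_A^w(\nu,\nu)$ with $w(\omega)=-2\mathrm i\omega^j$. Define $\widehat D_{A,j}$ in the same way. On $V_A$, let $p(z)=T^{-1}\sum_t\phi_1(z-\Pi_Am_t)$, and let $\partial_j$ denote differentiation along $\Pi_Ae_j$.

**Lemma 2 (Edge identity).** If $A\supseteq\bar{\mathcal N}_i$, then
$$D_{A,j}(\nu)=-\int_{V_A}f_i\;\partial_j\big(p^2e^{2\mathrm i\nu\cdot z}\big)\,dz.\tag{6}$$
This vanishes if $j\notin\mathcal N_i$. Moreover,
$$D_{A,j}(0)=\frac1{T^2}\sum_{s,t}\phi_2\big(\Pi_A(m_s-m_t)\big)\;\partial_j\bar f_i\Big(\frac{m_s+m_t}2\Big).\tag{7}$$

*Proof.* See Appendix B.

For a linear NS, (7) equals $w_{ij}\int p^2$. In general, a set $A\supseteq\bar{\mathcal N}_i$ is not known. We therefore report an edge only when every candidate neighborhood that omits it is refuted.

- **Topology estimator:** include $(i,j)$ in $\widehat{\mathcal E}$ if
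$$\min_{\substack{S\subseteq\mathcal V\setminus\{i,j\}\\|S|\le d}}\ \ \max_{\substack{A\supseteq S\cup\{i,j\}\\|A|\le2d+1}}\ \ \max_{\substack{\nu\in V_A\\\|\nu\|\le K}}\ |\widehat D_{A,j}(\nu)|>C_0\eta_K.\tag{8}$$

## V. Inference Performance Analysis: Accuracy and Optimality

**Theorem 1 (Recovery from one noisy trajectory).** Under Assumptions 1 and 2, there is $C_0=C_0(d,r)$ such that the following hold together, with confidence $1-\delta$ on $\mathcal B\cap\mathcal R$.

1. There is no false edge: $\widehat{\mathcal E}\subseteq\mathcal E$.
2. Every edge of strength at least $CR^{2d+1}\eta_K$ is reported.
3. Every edge with shape $H$ and weight $|a|\ge C_H\eta_K$ is reported, provided that $K\ge K_H$. The constants $C_H,K_H$ depend only on $H,d,r,R$.

In particular, let all edges have strength $\epsilon\le1$, take $K=0$, and put $\Lambda=3LR^{2d+1}/\epsilon$. Then $\widehat{\mathcal E}=\mathcal E$ with the same confidence as soon as
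$$T\ge C\big[\Lambda(\log\Lambda)^{d+3/2}\big]^{2(1+r)}\log(2n/\delta).\tag{9}$$

*Proof.* See Appendix C.

The choice $K=(\log T_e)^{1/4}$ gives $\eta_K=LT_e^{-1/(2+2r)+o(1)}$. Edges without a sign are therefore found with the same exponent, without knowledge of their shapes.

The exponent in (9) might appear to be an artifact of Fourier inversion. The next theorem shows that it binds every method, including those that use the full likelihood.

**Theorem 2 (Lower bound).** Let $r>0$, $d\ge3$, $\gamma\in(0,1)$ and $\iota\in\{0,1\}$. For all $L,R\ge R_0(d,r,\gamma)$ there is $\epsilon_0>0$ such that
$$T^*(n,\epsilon)\ge\epsilon^{-2(1+r)+\gamma}\log n\qquad\text{for all }n\ge100,\ \epsilon\le\epsilon_0.$$

*Proof.* See Appendix D.

**Corollary 1 (Minimax trajectory length).** Under the conditions of Theorem 2, for all sufficiently small $\epsilon$ and all $n\ge100$,
$$\epsilon^{-2(1+\sigma_\upsilon^2/\sigma_\theta^2)+\gamma}\log n\ \le\ T^*(n,\epsilon)\ \le\ \epsilon^{-2(1+\sigma_\upsilon^2/\sigma_\theta^2)-\gamma}\log n.$$

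The lower bound comes from a common cause that imitates an edge. It correlates one node with the phase, at frequency $\omega$, of a true neighbor. Process noise reduces this correlation to $\epsilon\approx e^{-\omega^2/2}$. To tell the imitation from a real edge one must see the phase, and observation noise attenuates it by a further factor $e^{-r\omega^2/2}\approx\epsilon^r$.

For comparison, we record that the logarithmic barrier of [4] persists for the couplings themselves.

**Proposition 1 (Cost of learning a coupling).** Let $r>0$. Consider two nodes with $x_0=0$, $F_1=0$, and $F_2$ an unknown nondecreasing $2$-Lipschitz function of $x^1$. For small $\epsilon$, estimating $F_2$ uniformly on $[0,1]$ to accuracy $\epsilon/2$, with probability $3/4$, requires $T\ge e^{c/\epsilon^2}$.

*Proof.* See Appendix E.

## VI. Extended Discussions

### A. A Convex Algorithm for Pairwise Couplings

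Estimator (8) examines $n^{O(d)}$ sets, and $\mathcal R$ also constrains distant nodes. Both drawbacks disappear for the model
$$f_i(x)=\sum_{j\in\mathcal N_i}a_{ij}\,\varphi_{ij}(x^j-\iota x^i),\qquad\epsilon\le|a_{ij}|\le1,\quad\varphi_{ij}\in\Phi.\tag{10}$$
Here $\Phi$ is a family of nonconstant continuous functions bounded by $1$, compact under locally uniform convergence. Any finite family of such functions qualifies. For $\iota=1$, this is the nonlinear model of [1].

We use pairwise differencing, as in [17], to cancel the neighbors already found. Let $A$ consist of $i$ and those neighbors. Let $\mathsf M_{st}$ be the law of $(x,x')=(m_s+\theta,m_t+\theta')$ conditioned on $\Pi_Ax=\Pi_Ax'$, where $\theta,\theta'$ are independent standard Gaussian vectors. Put
$$\mathsf M=\frac1{T^2}\sum_{s,t}\phi_2\big(\Pi_A(m_s-m_t)\big)\mathsf M_{st},\qquad\Delta g=g(x)-g(x').$$
For an integer $K$, let $h(x)$ be the vector of features
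$$\cos\big(\nu(x^l-\iota x^i)\big),\quad\sin\big(\nu(x^l-\iota x^i)\big),\qquad l\notin A,\quad\nu\in\{1/K,2/K,\dots,K\}.$$
Define $\Gamma=\int\Delta h\,\Delta h^{\mathsf T}d\mathsf M$ and $\varrho=\int\Delta f_i\,\Delta h\,d\mathsf M$.

By (14) below, the entries of $\Gamma$ and $\varrho$ are linear combinations of the quantities in Lemma 1, with $3K$ in place of $K$. Let $\widehat\Gamma,\widehat\varrho$ be the resulting estimates. As in [18], let $\widetilde\Gamma$ be a positive semidefinite matrix nearest to $\widehat\Gamma$ in the entrywise maximum norm. With $\eta=C_1\eta_{3K}$, define the convex function
$$\widehat J(\beta)=\beta^{\mathsf T}\widetilde\Gamma\beta-2\widehat\varrho^{\,\mathsf T}\beta+2\eta\big(\|\beta\|_1^2+\|\beta\|_1\big).$$

**Algorithm 1 (In-neighbors of node $i$).** Start with $A=\{i\}$ and repeat the following at most $d$ times.

1. If $\min\widehat J=0$, stop.
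2. For each $l\notin A$, let $v_l$ be the minimum of $\widehat J$ over vectors that use no feature of node $l$.
3. Add to $A$ a node with the largest $v_l$.

Return $A\setminus\{i\}$.

Each round uses $O(n^2)$ integrals of dimension at most $d+1$, one semidefinite program, and at most $n$ convex quadratic programs.

**Theorem 3 (Recovery under local recurrence).** For model (10), there are $K,C_1,C_2$, depending only on $\Phi,d,r,R$, with the following property. Suppose that
$$T\ge\epsilon^{-2(1+r)}e^{C_2\sqrt{\log(3/\epsilon)}}\log(2n/\delta).$$
Then, with probability at least $1-\delta$, Algorithm 1 returns $\mathcal N_i$ at every node $i$ for which
$$\frac1T\sum_t\min\big\{\|\Pi_{\bar{\mathcal N}_i}m_t\|,K\big\}\le R.\tag{11}$$

*Proof.* See Appendix F.

**Remark 2.** Condition (11) does not require a spectral gap. Take an undirected consensus NS with $\varphi_{ij}=\tanh$ and symmetric weights in $[a_0,1]$. Since $z\tanh z\ge|z|-1$,
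$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-a_0\sum_{(i,j)\in\mathcal E}\mathbb E|x_t^j-x_t^i|+Cn.$$
Sum over $t$ and apply Markov's inequality. If $\|x_0\|^2\le nT$, the expected fraction of nodes violating (11) is at most $C/(a_0R)$, on every graph of degree at most $d$.

### B. Inputs and Switching at Other Nodes

The guarantees for node $i$ use the other update equations only through the fact that $m_t$ is determined by the past. They remain valid when the other nodes receive unknown non-stochastic inputs or switch their own neighborhoods.

## VII. Conclusions

The topology of a nonlinear NS can be recovered from one noisy trajectory long before its couplings can be estimated. The worst-case trajectory length is logarithmic in $n$ and has exponent $2(1+\sigma_\upsilon^2/\sigma_\theta^2)$ in the inverse edge strength.

The results assume Gaussian noises of known variance. The constants obtained by compactness, in Theorem 1(3) and Theorem 3, may be large. The lower bound uses rapidly oscillating, non-additive maps, so it remains open whether a smaller exponent is possible under a fixed Lipschitz bound or within model (10).

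## Appendix

### A. Proof of Lemma 1

We use two standard facts [19, Ch. 2]. Centering increases the $\psi_2$ norm by at most a constant factor. For a centered real variable, $\|X\|_{\psi_2}\le v$ is equivalent, up to constants, to $\mathbb Ee^{\lambda X}\le e^{C\lambda^2v^2}$ for all $\lambda$. By iterated conditioning, a martingale has $\psi_2$ norm at most $Cv$ if its increments have conditional norms $v_t$ with $\sum v_t^2\le v^2$ surely. Complex martingales are split into real and imaginary parts.

*Part 1: One frequency.* Let $\mathcal F_t=\sigma(x_s,\upsilon_s:s\le t)$. The $t$-th summand in (3) is $X_t+X_t'$, where
$$X_t=\big(f_i(x_t)-\iota\upsilon_t^i+\mathrm i\,\iota r\omega^i\big)e^{\mathrm i\omega\cdot y_t},\qquad X_t'=(\theta_t^i+\upsilon_{t+1}^i)e^{\mathrm i\omega\cdot y_t}.$$
We have $\mathbb E[\upsilon_t^ie^{\mathrm i\omega\cdot\upsilon_t}]=\mathrm ir\omega^ie^{-r\|\omega\|^2/2}$. Hence
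$$\frac{e^{r\|\omega\|^2/2}}T\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]=Q(\omega).$$

The conditional $\psi_2$ norm of $X_t$ is at most $C(b_i(m_t)+1+\|\omega\|)$. Multiply its centered version by the predictable indicator of $\{\sum_{s\le t}b_i(m_s)^2\le TL^2\}$. This changes nothing on $\mathcal B$, and the resulting martingale has norm at most $CL(1+\|\omega\|)\sqrt T$.

The terms $X_t'$ are martingale differences for $(\mathcal F_{t+1})$, with conditional norms at most $C$. The centered terms $e^{\mathrm i\omega\cdot y_t}$ are bounded martingale differences. Projection onto the unit disc does not increase the distance to $P(\omega)$. Thus there is a jointly measurable $E(\omega)$ that dominates $|\widehat P-P|+|\widehat Q-Q|$ on $\mathcal B$ and satisfies
$$\|E(\omega)\|_{\psi_2}\le CL(1+\|\omega\|)e^{r\|\omega\|^2/2}/\sqrt T.$$

*Part 2: Retained frequencies.* On $\mathcal B$ we have $|Q|\le CL$. Since $|\widehat P|\le1$, the error in the product in (4) is at most $E(\xi+\omega)+CL|\widehat P-P|(\xi'-\omega)$. The error of $\widehat P$ alone obeys the last display without the factor $L$.

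Enlarge the two domains of integration to the intersections of $\xi+V_A$ and $\xi'+V_A$ with the ball of radius $\Omega+K$. The resulting bound depends only on these cosets. By Minkowski's inequality, its $\psi_2$ norm is at most
$$CL(1+\Omega)^{k+2}e^{r(\Omega+K)^2/2}/\sqrt T.$$
By (5), $e^{r(\Omega+K)^2/2}=T_e^{r/(2+2r)}e^{2rK\Omega}$. As $k\le2d+1$, the norm is at most $C\eta_K/\sqrt{\log(2n/\delta)}$.

*Part 3: Discarded frequencies.* Their contribution is at most
$$CL\int_{\|\omega\|>\Omega}(1+\|\omega\|)e^{-(\|\omega\|-K)^2/2}d\omega\le CL(1+\Omega)^ke^{-(\Omega-K)^2/2}\le C\eta_K.$$
The argument with $P$ in place of $Q$ is identical. ∎

### B. Proof of Lemma 2

Since $A\supseteq\bar{\mathcal N}_i$, we have $f_i(x)=f_i(\Pi_Ax)$. On $V_A$, the transform $\mathscr Fg(\omega)=\int ge^{\mathrm i\omega\cdot z}dz$ therefore sends $p$ to $P$ and the integrable function $f_ip$ to $Q$. For every Schwartz function $g$, Parseval's identity gives
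$$\int f_ip\,g\,e^{2\mathrm i\nu\cdot z}dz=(2\pi)^{-k}\int Q(\nu+\omega)\,\mathscr Fg(\nu-\omega)\,d\omega.$$
Take $g=-2\partial_jp-2\mathrm i\nu^jp$. Then $\mathscr Fg(\nu-\omega)=-2\mathrm i\omega^jP(\nu-\omega)$, which proves (6).

If $j\notin\mathcal N_i$, then $f_i$ is constant along $\Pi_Ae_j$, and (6) vanishes by Fubini's theorem. Finally, (7) follows from (6) and the identity
$$\phi_1(z-u)\phi_1(z-u')=\phi_2(u-u')\,\phi_{1/2}\big(z-\tfrac{u+u'}2\big).\qquad∎$$

### C. Proof of Theorem 1

There are at most $Cn^{2d+1}$ triples $(i,A,j)$. For each, a single variable $Z$ in Lemma 1 serves all $\nu\in V_A$ with $\|\nu\|\le K$. By a union bound, for large $C_0$ all errors $|\widehat D-D|$ are at most $C_0\eta_K$, with confidence $1-\delta$ on $\mathcal B$. Assume this bound and $\mathcal R$.

*Part 1: No false edges.* If $j\notin\mathcal N_i$, take $S=\mathcal N_i$ in (8). Every admissible $A$ contains $\bar{\mathcal N}_i$, so $D_{A,j}\equiv0$ and the pair is not reported.

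Now let $j\in\mathcal N_i$. Given any $S$, choose $A=S\cup\bar{\mathcal N}_i$. It suffices to show that $\max_{\|\nu\|\le K}|D_{A,j}(\nu)|>2C_0\eta_K$.

*Part 2: Edges of strength $\epsilon$.* All terms in (7) have the same sign. Partition the ball of radius $R$ in $V_A$ into at most $CR^k$ cells of diameter at most $1$. At least $T/2$ of the points $\Pi_Am_t$ lie in this ball. By the Cauchy–Schwarz inequality, at least $cT^2R^{-k}$ ordered pairs share a cell. Each such pair has $\phi_2\ge c$, and its midpoint lies in the region of (2). Hence $|D_{A,j}(0)|\ge c\epsilon R^{-2d-1}$. This proves the second statement, and (9) follows by substitution in (5).

*Part 3: Edges with a shape.* The term $f_i^0$ contributes nothing to (6). Thus $f_i$ may be replaced there by $aH$, and $|D_{A,j}(\nu)|\le C|a|(1+\|\nu\|)$.

Consider the measures $\mu$ on $V_A$ of mass at most $1$ that give mass at least $1/2$ to the closed ball of radius $R$. They form a vaguely compact set. For each $\chi\in C_c^\infty(V_A)$, the functional
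$$I(\mu,\chi)=\int H\,\partial_j\big((\mu*\phi_1)^2\chi\big)$$
is vaguely continuous in $\mu$. Since $\mu*\phi_1$ is smooth and positive, $(\mu*\phi_1)^2\chi$ ranges over all test functions. As $\partial_jH\ne0$, each $\mu$ has some $\chi$ with $I(\mu,\chi)\ne0$. By compactness, there are $c_H>0$ and finitely many $\chi$ such that every $\mu$ has $|I(\mu,\chi)|\ge c_H$ for one of them.

Apply this to the empirical measure of the points $\Pi_Am_t$. Write $\chi(z)=\int\tilde\chi(\nu)e^{2\mathrm i\nu\cdot z}d\nu$, where $\tilde\chi$ is a Schwartz function. Then
$$|a|c_H\le\|\tilde\chi\|_1\max_{\|\nu\|\le K}|D_{A,j}(\nu)|+C|a|\int_{\|\nu\|>K}(1+\|\nu\|)|\tilde\chi(\nu)|\,d\nu.$$
For $K\ge K_H$ the last term is at most $|a|c_H/2$, which gives the claim. Up to relabeling, this argument depends on $A$ only through $|A|$, so the constants do not depend on $n$. ∎

### D. Proof of Theorem 2

Parts 1–4 treat $\iota=0$. Choose $s\ge1$ large and $\kappa\in(0,1/10]$ small, and put
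$$\lambda=\frac{s^2}{1+s^2},\qquad\frac1{\tau^2}=\frac1{1+s^2}+\frac1r+\frac{\kappa^2}{1+r}.$$
Since $\lambda\tau^2\to r$ as $s\to\infty$ and $\kappa\to0$, we can fix them so that $\lambda\tau^2\ge r-\gamma/4$. For a large scalar frequency $\omega$, put
$$a=e^{-\omega^2/(2\lambda)},\qquad\zeta=e^{-\omega^2\tau^2/2}=a^{\lambda\tau^2}.$$
Let $g(z)=\mathbb E\operatorname{sgn}(\sqrt\lambda z+Z)$ with $Z\sim N(0,1)$. Then $|g|<1$ and $g'>0$. A large integer $J$ will be chosen last.

*Part 1: Two types of block.* For $u\in\mathbb R$, define two laws for $M\in\mathbb R^2$. Let $\mu_u^+=N(u\mathbf 1,s^2I)$ and
$$\frac{d\mu_u^-}{d\mu_u^+}=\frac1{Z_u}\Big[1+\operatorname{sgn}\big(M_2-(1-\lambda)u\big)\cos\Big(\frac\omega\lambda\big(M_1-(1-\lambda)u\big)\Big)\Big],$$
where $Z_u$ is the normalizing constant. Let $X=M+\theta$ with $\theta\sim N(0,I_2)$. Under $\mu_u^+$ and given $X$, the variables $M_k-(1-\lambda)u$ are independent with laws $N(\lambda X_k,\lambda)$. Therefore the law of $X$ under $\mu_u^-$ has density
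$$Z_u^{-1}\big[1+a\,g(X_2)\cos(\omega X_1)\big]\tag{12}$$
with respect to its law $N(u\mathbf 1,(1+s^2)I)$ under $\mu_u^+$. In particular, $|Z_u-1|\le ae^{-\omega^2(1+s^2)/2}\le a\zeta$.

We generate $M$ from the low-order digits of a state, a device also used in [20]. Choose a Borel map $\Psi^\pm:\mathbb R\to\mathbb R^2$ that sends the uniform law on each cell $[l/J,(l+1)/J)$ to $\mu^\pm_{\kappa l/J}$. We may set $\Psi^\pm(0)=0$.

The map $h_z(\vartheta)=\vartheta+ag(z)\sin\vartheta$ is increasing and commutes with shifts by $2\pi$. Define
$$G^-(z_1,z_2)=\kappa z_1+\cos(\omega z_1),\qquad G^+(z_1,z_2)=\kappa z_1+\cos\big(h_{z_2}^{-1}(\omega z_1)\big).$$

A block of type $\pm$ has four nodes:

- a source, with state $z_0$ and update map $0$;
- two relays, with states $z_1,z_2$ and joint update map $\Psi^\pm(z_0)$;
- an output, with update map $G^\pm(z_1,z_2)$.

The second relay influences the output only in type $+$. Take $N=\lfloor(n-1)/6\rfloor\ge16$ disjoint blocks, give the unused nodes the map $0$, and set $x_0=0$. Under hypothesis $l\in\{1,\dots,N\}$, block $l$ has type $+$ and all others have type $-$.

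*Part 2: Membership in the class.* By (12), the function $\Psi_k^\pm(z)-\kappa z$ has average $O(as+1/J)$ on each cell. Since $\mu_u^-\le4\mu_u^+$, its $\psi_2$ norm under the uniform law on each cell is $O(s)$. Integrating against $\phi_{1/2}'$ cell by cell shows that the smoothed slope of $\Psi_k^\pm$ is $\kappa+O(as+s/J)$ everywhere.

Smoothing a bounded function of period $2\pi/\omega$ returns its mean up to $O(1/\omega)$, with derivative $O(1/\omega)$. Hence the smoothed slope of $G^\pm$ in $z_1$ is $\kappa+O(1/\omega)$. For large $\omega$ and $J$, all these slopes lie in $[\kappa/2,3\kappa/2]$.

For the remaining edge, put $\vartheta=h_{z_2}^{-1}(\omega z_1)$. Then
$$\frac{\partial G^+}{\partial z_2}=a\,g'(z_2)\,\frac{\sin^2\vartheta}{1+ag(z_2)\cos\vartheta}.$$
The denominator is $h_{z_2}'(\vartheta)$, so the fraction has mean $1/2$ over a period of $z_1$. The smoothed slope is thus at least $\frac a4(g'*\phi_{1/2})(z_2)$. This edge has strength $c_Ra$, with $c_R>0$ independent of $\omega$. Choose $\omega$ so that $c_Ra=2\epsilon$. For small $\epsilon$, all edges then have strength $\epsilon$.

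The cellwise $\psi_2$ bound also gives $b_i(m)\le C(s+\|\Pi_{\bar{\mathcal N}_i}m\|)$. For each node $k$, the variables $m_t^k$ are independent over $t$, with $\psi_2$ norms at most $v=Cs$. Markov's inequality gives
$$\Pr\Big\{\sum_t(m_t^k)^2>2v^2T\Big\}\le2^Te^{-2T}\le e^{-T}.$$
Consequently, $\Pr(\mathcal B\cap\mathcal R)\ge1-Cne^{-T}$ whenever $L,R\ge Cs$.

*Part 3: Divergence between the types.* Consider an idealized experiment in which the position of $z_0$ within its cell is redrawn uniformly before $\Psi^\pm$ is applied, at every time $t\ge1$. Cell averages of an integrable density converge to it in $L^1$. Apply this to the joint density of $z_0$ and its observation. For fixed $n,T$ and large $J$, the real and idealized data are within $1/8$ in total variation under every hypothesis.

The data of an idealized block split into independent groups. Group $t\ge1$ consists of the source observation at time $t$, the relay observations at time $t+1$, and the output observation at time $t+2$. We reveal the missing members of the last groups. The initial observations outside these groups contribute at most $a^2$ to the Kullback–Leibler divergence, because $\Psi^\pm(0)=0$, $G^+(0)=G^-(0)$ and $|G^+-G^-|\le a$.

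Fix a group, and condition on the source observation and on the parameter $u$ of its cell. Their law does not depend on the type. Let $X$ be the relay state, let $\upsilon_1$ be the observation noise of the first relay, and let $\xi\sim N(0,1+r)$ be the total noise of the output. Reveal $X_2$, the pair
$$O=(X_1+\upsilon_1,\ \kappa X_1+\xi),$$
and a phase $\vartheta$ modulo $2\pi$. The phase is $\omega X_1$ for type $-$ and $h_{X_2}^{-1}(\omega X_1)$ for type $+$. For both types, the output observation is $O_2+\cos\vartheta$. By data processing, it suffices to compare the laws of $(O,X_2,\vartheta)$.

Under type $+$, the law of $X_1$ given $(O,X_2)$ is Gaussian with variance $\tau^2$. Relative to the uniform law on the circle, $\omega X_1$ then has density
$$w_O(\vartheta)=\sum_{l\in\mathbb Z}\zeta^{l^2}e^{\mathrm il(\vartheta-\vartheta_O)}$$
for some $\vartheta_O$. For small $\zeta$, we have $w_O\ge1/2$ and $|w_O'|\le3\zeta$.

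Take as reference measure the type $+$ law of $(O,X_2)$ times the uniform law of $\vartheta$. By (12) for type $-$, and by a change of variables for type $+$, the two densities are
$$\begin{aligned}&\text{type }-:&&\big[1+ag(X_2)\cos\vartheta\big]\,w_O(\vartheta)/Z_u,\\&\text{type }+:&&\big[1+ag(X_2)\cos\vartheta\big]\,w_O\big(h_{X_2}(\vartheta)\big).\end{aligned}\tag{13}$$
The bracketed factors cancel exactly. Since $|h_{X_2}(\vartheta)-\vartheta|\le a$ and $|Z_u-1|\le a\zeta$, the likelihood ratio is $1+O(a\zeta)$ uniformly. The $\chi^2$ divergence of one group is therefore $O(a^2\zeta^2)$, and so is its Kullback–Leibler divergence.

*Part 4: Fano's inequality.* Let $T=\lceil\epsilon^{-2(1+r)+\gamma}\log n\rceil$. The divergence of each idealized hypothesis from the idealized all-$-$ network is at most
$$\mathsf D=CTa^{2(1+\lambda\tau^2)}+a^2=O(\epsilon^{\gamma/2}\log n),$$
with a constant independent of $n$ and $\epsilon$. For small $\epsilon$, this is at most $\frac18\log N$.

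By Fano's inequality, every estimator errs under some idealized hypothesis with probability at least $1-(\mathsf D+\log2)/\log N\ge5/8$. Passing to the real experiment loses at most $1/8$. Restricting to $\mathcal B\cap\mathcal R$ loses at most $Cne^{-T}\le1/8$. The remaining probability exceeds $1/4$, so $T^*>T$.

*Part 5: Consensus NSs.* Add a leader $\ell$ with $F_\ell=x^\ell$, and give all unused nodes the update map $x^\ell$. A block now has two sources $\mathsf s,\mathsf s'$, three relays $\mathsf p,\mathsf p',\mathsf q$, and one output. Use the orthonormal contrasts
$$z_0=\frac{x^{\mathsf s}-x^{\mathsf s'}}{\sqrt2},\qquad z_1=\frac{x^{\mathsf p}-x^{\mathsf p'}}{\sqrt2},\qquad z_2=\frac{2x^{\mathsf q}-x^{\mathsf p}-x^{\mathsf p'}}{\sqrt6}.$$
Both sources have update map $x^\ell$. The relays update to the vector with mean $(x^{\mathsf s}+x^{\mathsf s'})/2$ and contrasts $\Psi^\pm(z_0)$. The output updates to $(x^{\mathsf p}+x^{\mathsf p'})/2+G^\pm(z_1,z_2)$. This is a consensus NS of in-degree at most $3$.

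The tested edge, from $\mathsf q$ to the output, has strength $(2/\sqrt6)\,2\epsilon\ge\epsilon$. All other edges have smoothed slope at least $1/4$. Each sequence $m_t^k-x_{t-1}^\ell$ is a fixed linear combination of shifted noise sequences and sequences bounded in Part 2. The bound on $\Pr(\mathcal B\cap\mathcal R)$ therefore persists.

Reveal the leader, the unused nodes, and the means of the sources and of the relays, together with their observations. They are independent of the contrasts and of the output noise, and their law does not depend on the type. The contrasts evolve as in Part 1. The extra term in the output equals the relay mean minus $z_2/\sqrt6$, and $z_2$ is revealed in Part 3. Parts 3 and 4 thus apply unchanged. ∎

### E. Proof of Proposition 1

Compare $F_2^\pm(z)=z\pm\epsilon\sin(z/\epsilon)$. For small $\epsilon$, these maps differ by $2\epsilon$ somewhere on $[0,1]$. The pairs $(y_t^1,y_{t+1}^2)$ are independent.

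As in Appendix D, reveal $O=(X+\upsilon,X+\xi)$, where $X=x_t^1$, and the phase $X/\epsilon$ or $X/\epsilon+\pi$ according to the sign. Given $O$, both phase densities are $1+O(e^{-c/\epsilon^2})$. The total divergence is therefore $O(Te^{-2c/\epsilon^2})$. By Pinsker's inequality, the maps cannot be distinguished with probability $3/4$ unless $T\ge e^{c/\epsilon^2}$. ∎

### F. Proof of Theorem 3

Here $\mathcal B$ holds surely with $L=2d$. The measure $\mathsf M$ is symmetric in $(x,x')$ and has mass at most $1$. Under $\mathsf M_{st}$,
$$x\sim N\big(m_s+\tfrac12\Pi_A(m_t-m_s),\ I-\tfrac12\Pi_A\big).$$
Each $x^l$ with $l\notin A$ has law $N(m_s^l,1)$ and is independent of all other coordinates of $(x,x')$.

*Part 1: The estimated objective.* Integrating out the components orthogonal to $V_A$ and applying Parseval's identity on $V_A$ gives
$$\int f_i(x)\,e^{\mathrm i\xi\cdot x+\mathrm i\xi'\cdot x'}\,d\mathsf M=B_A^1(\xi,\xi').\tag{14}$$
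Without the factor $f_i$, the same identity holds with $P$ in place of $Q$. By symmetry, $\varrho=2\int f_i(x)\Delta h\,d\mathsf M$. Expanding the features into exponentials expresses each entry of $\Gamma$ and $\varrho$ through boundedly many such integrals, with $\|\xi\|,\|\xi'\|\le3K$.

Apply Lemma 1 and a union bound over all entries, all $i$, and all $A$ with $i\in A\subseteq\bar{\mathcal N}_i$. For large $C_1$, every entry is estimated within $\eta$ with probability at least $1-\delta$. Since $\Gamma\succeq0$, the entries of $\widetilde\Gamma$ are then within $2\eta$. Write $\mathcal L(\beta)=\int(\beta^{\mathsf T}\Delta h-\Delta f_i)^2d\mathsf M$. It follows that
$$0\le\widehat J(\beta)-\big(\mathcal L(\beta)-\mathcal L(0)\big)\le4\eta\big(\|\beta\|_1^2+\|\beta\|_1\big).\tag{15}$$

The couplings with $j\in A$ cancel in $\Delta f_i$, because $e_j-\iota e_i\in V_A$. If $A=\bar{\mathcal N}_i$, then $\mathcal L(0)=0$. Hence $\min\widehat J=0$, and the algorithm stops.

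Otherwise, let $j_*$ maximize $|a_{ij}|$ over $\mathcal N_i\setminus A$, and call the maximum $a_*$. Assume (11) and $K>2R$.

*Part 2: Omitting $j_*$ is costly.* Let $\beta$ use no feature of $j_*$. Under $\mathsf M_{st}$, condition on every coordinate except $x^{j_*}$. The residual then has conditional variance
$$a_*^2\operatorname{Var}_Z\varphi_{ij_*}\big(m_s^{j_*}-\iota x^i+Z\big),\qquad Z\sim N(0,1).$$
By (11), at least half of the times satisfy $\|\Pi_{\bar{\mathcal N}_i}m_t\|\le2R$. For two such times $s,t$, the weight $\phi_2$ is bounded below in terms of $d$ and $R$. Also, $|m_s^{j_*}-\iota x^i|\le CR$ with probability at least $1/2$. By compactness, $\operatorname{Var}\varphi(u+Z)$ has a positive lower bound over $\varphi\in\Phi$ and $|u|\le CR$. Thus
$$\mathcal L(\beta)\ge c_0a_*^2,\tag{16}$$
where $c_0=c_0(\Phi,d,R)>0$ does not depend on $K$. In particular, (16) holds for $\beta=0$.

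*Part 3: True neighbors give a good fit.* The function $\phi_2(z)(1+\|z\|)$ is bounded. By (11) and the law of $x$ under $\mathsf M_{st}$, every $j\in\mathcal N_i$ satisfies
$$\int\min\{|x^j-\iota x^i|,K\}\,d\mathsf M\le CR.$$
Hence $\mathsf M\{|x^j-\iota x^i|>\rho\}\le CR/\rho$ for $\rho\le K$.

Multiply $\varphi\in\Phi$ by a continuous cutoff that equals $1$ on $[-\rho,\rho]$ and vanishes outside $[-\rho-1,\rho+1]$. Extend the product with period $2\pi K$, and take its Fejér mean of order $K^2$. This mean is bounded by $1$. Up to a constant, it is a combination of our features with coefficients of $\ell_1$ norm at most $4K^2$.

The Fejér kernel has mass $O(1/(Ku))$ outside $[-u,u]$, and the truncated family is uniformly equicontinuous. The means therefore converge to $\varphi$ on $[-\rho,\rho]$ as $K\to\infty$, uniformly over $\Phi$. Choosing first $\rho$ and then $K$ large gives a vector $\beta^*$ that uses only nodes in $\mathcal N_i\setminus A$ and satisfies
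$$\mathcal L(\beta^*)\le c_0a_*^2/4,\qquad\|\beta^*\|_1\le4dK^2a_*.$$

*Part 4: Each round is correct.* For large $C_2$, the assumption on $T$ makes $\eta/\epsilon$ smaller than any prescribed constant. Since $\epsilon\le a_*\le1$, (15) and (16) give
$$\widehat J(\beta^*)\le c_0a_*^2/2-\mathcal L(0)<0,\qquad v_{j_*}\ge c_0a_*^2-\mathcal L(0).$$
The algorithm therefore does not stop. Every candidate $l\notin\mathcal N_i$ has $v_l\le\widehat J(\beta^*)<v_{j_*}$, so the added node is a true neighbor. Induction on the rounds completes the proof. ∎
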